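\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\one_{\{#1\}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Pricing Bermudan options with greedy trees and random forests:\\ joint limits and convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
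\maketitle

\begin{abstract}
The Longstaff--Schwartz algorithm prices a Bermudan option by running backward regressions on one set of $M$ simulated paths. For regression trees that are sometimes cut at midpoints, El Filali Ech-chafiq, Henry-Labord\`ere and Lelong proved convergence when first $M$ and then the depth go to infinity, and left the joint limit open. We prove the joint limit for every Markov model with integrable payoffs. In the $d$-dimensional Black--Scholes model, with any non-degenerate correlation and monotone payoffs, we then remove the midpoint cuts. Ordinary greedy trees give the price and the continuation values with error $O(M^{-1/(d+2)+\varepsilon})$, with the same exponent for any number of exercise dates. Finally, random forests converge however many trees they contain, provided the payoff and the continuation value are almost surely different. Without this condition, a forest may give a wrong price even though a single one of its trees gives the right one.
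\end{abstract}

{\bf keywords}: Bermudan options, Longstaff--Schwartz algorithm, CART, Random forests, Convergence rates

\section{Introduction}

The holder of a Bermudan option picks an exercise date from a finite list, so pricing the contract means solving an optimal stopping problem. Dynamic programming reduces this problem to a sequence of conditional expectations, the continuation values. The LS algorithm of \citet{LS} estimates them by regression, using the same simulated paths at every date. A first family of convergence results concerns regression on a basis: \citet{CLP} let the number of paths, and then the size of the basis, go to infinity. A second family relies on statistical learning, see \citep{Egloff} and \citep{Zanger}. Both parameters may then grow together, and rates are available, but each regression has to solve a least squares problem over the whole approximating class, exactly or within a given tolerance. \citet{Belomestny} obtains faster rates under a margin condition. For multistage optimization, \citet{BM} treat honest trees, whose cuts do not depend on the responses averaged in the leaves.

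A greedy regression tree, such as CART \citep{CART}, is neither a global minimizer nor honest. Its use in the LS algorithm was analyzed by \citet{EHL}, whose work is the closest to ours. Their trees replace the greedy cut by a midpoint cut with probability $q>0$. They prove that the price computed from infinitely many paths converges as the depth $p$ grows (their Proposition 4.4), and a law of large numbers for fixed $p$ (their Theorem 4.10). The second result uses a positive density, uniqueness of all optimal cuts, a padding of the cells, and the absence of ties between payoffs and trees. They leave open the case where $p$ and $M$ grow together. They give no rate, and prove no convergence of the price for $q=0$ or for the random forests of \citet{Breiman}, although these are the methods used in their experiments.

The case $q=0$ is delicate even for a single regression, since greedy cuts need not shrink the cells. The available results typically assume an additive model \citep{SBV,KT} or a lower bound on the gain of the best cuts \citep{Chi,MW,VW}. \citet{MW} verify such a bound for additive functions, by a reverse Poincar\'e inequality, when the density is bounded above and below. \citet{XCT} obtain pointwise rates under structural assumptions. The continuation value of a basket option is not additive, the assets are correlated and unbounded, and the responses of the LS algorithm are not independent.

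We prove three results. First, the algorithm of \citet{EHL} converges when $p\to\infty$ and $2^p=o(M)$, with no assumption beyond integrable payoffs (Theorem~\ref{thm:joint}). Second, midpoint cuts are unnecessary in the Black--Scholes model with monotone payoffs. There, CART with a minimum leaf size yields the error $O(M^{-1/(d+2)+\varepsilon})$ (Theorem~\ref{thm:rate}). This is our main result. The exponent is that of the minimax rate for Lipschitz regression \citep{Stone}, and we know of no earlier rate for the LS algorithm with greedy trees. The proof rests on two facts: the linearity of the Gaussian score forces the oscillation of a monotone function on a box to be visible to a single cut, and a greedy cut made on a visible signal never produces a thin cell. Third, we prove convergence for random forests of arbitrary size, and show that averaging trees can destroy convergence in the presence of ties (Theorem~\ref{thm:forest} and Proposition~\ref{prop:ties}).

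Sections~\ref{sec:trees} and~\ref{sec:algo} define the trees and the algorithm. Section~\ref{sec:cv} contains the joint limit and the rates. Section~\ref{sec:forest} deals with large forests, and Section~\ref{sec:ex} checks the assumptions on standard contracts.

\section{Regression trees}\label{sec:trees}

Let $\cX$ be $[0,1]^d$ or $\R^d$. A box is a subset of $\cX$ defined by inequalities $x^\delta\le t$ or $x^\delta>t$. A cut $(\delta,t)$ divides a box $A$ into the two parts $A\cap\{x^\delta\le t\}$ and $A\cap\{x^\delta>t\}$. A tree partition is obtained from $\{\cX\}$ by successive cuts. Consider a training sample in $\cX\times\R$, counted with multiplicity. If the two parts hold fractions $\hat\pi_l,\hat\pi_r$ of the sample and have mean responses $\hat y_l,\hat y_r$, the cut lowers the empirical mean squared error by its \emph{gain}
\begin{equation}\label{eq:gain}
\frac{\hat\pi_l\hat\pi_r}{\hat\pi_l+\hat\pi_r}(\hat y_l-\hat y_r)^2 .
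\end{equation}
Fix $k\ge1$. A cut is \emph{admissible} if each part holds at least $k$ sample points.

A tree of depth $p$ is grown from $\{\cX\}$ in $p$ levels. At each level, each cell is treated as follows.
\begin{itemize}
\item With probability $q$, it is cut at its midpoint in a uniformly drawn direction.
\item With probability $1-q$, a set of $d_0$ directions is drawn uniformly, and an admissible cut of maximal gain in these directions is made. If no such cut has positive gain, the cell passes unchanged to the next level.
\end{itemize}
Equal gains are separated by any fixed measurable rule. The draws of one level are independent of the data and of the previous levels. Within a level, they may be independent or shared by all cells. The tree $\cT$ equals the mean response on each \emph{occupied} leaf, that is, each leaf containing a sample point, and $0$ on the others.

The trees of \citet{EHL} correspond to $0<q<1$ and $d_0=k=1$; our treatment of useless cuts is the one needed in the proof of their Theorem 4.2. CART corresponds to $q=0$ and $d_0=d$. When $q=0$ we allow $p=\infty$, since only finitely many cuts can be made.

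Let $\cG_L$ be the set of functions with values in $[-1,1]$ that are constant on the cells of some tree partition with at most $L$ cells. Suppose that a tree has $L_0$ occupied leaves, and that $g:\cX\to[-1,1]$ is constant on each of them and on the union of the other leaves. Then
\begin{equation}\label{eq:occ}
g\in\cG_{(2d+1)L_0}.
\end{equation}
Indeed, deleting the cuts that do not separate sample points leaves $L_0$ cells. Each contains one occupied leaf, which $2d$ further cuts isolate.

Counting the partitions of the sample is the classical way to handle data-dependent cells, see \citep{Nobel} and \citep{Leboeuf}. We use the following elementary bound.

\begin{lemma}\label{lem:count}
For $L\le n$, tree partitions divide $n$ given points into at most $L$ non-empty blocks in at most $(4edn/L)^L$ ways.
\end{lemma}
\begin{proof}
Suppose there are $i$ blocks, and delete the cuts that separate no points. There remain at most $4^i$ shapes for the tree, $d^i$ choices of directions and $\binom ni$ lists of block sizes. These data determine the blocks: they give the number of points sent to the left at each node, and those are the points with the smallest coordinates. Finally, $\sum_{i\le L}\binom ni\le(en/L)^L$.
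\end{proof}

\section{LS algorithm with regression trees}\label{sec:algo}
\subsection{Notation}

Let $X=(X_0,\dots,X_N)$ be a Markov chain in $\cX$ observed at the exercise dates, with $X_0$ deterministic. The discounted payoffs $Z_j=h_j(X_j)$ are integrable, and $Z^*=1\vee\max_j|Z_j|$. The price is $U_0=V_0(X_0)$, where
\[
V_N=h_N,\qquad C_j(x)=\E[V_{j+1}(X_{j+1})\mid X_j=x],\qquad V_j=\max(h_j,C_j).
\]
As in \citep{CLP}, functions $f=(f_1,\dots,f_{N-1})$ define cash flows along a path by
\[
F_N(f)=Z_N,\qquad F_j(f)=Z_j\ind{Z_j\ge f_j(X_j)}+F_{j+1}(f)\ind{Z_j<f_j(X_j)} .
\]
We write $P$ for the law of a path, $P_M$ for the empirical law of $M$ independent paths, and $PW$ for the integral of $W$. When $W$ depends on the simulation, $PW$ integrates over a new path only, whereas $\E$ also integrates over the simulation.

At a fixed date $j$, we identify a function $g$ on $\cX$ with $g(X_j)$ and put $\|g\|=P|g|$. The symbols $P_A$ and $\Cov_A$ refer to conditioning on $X_j\in A$. For a partition $\cA$, we set $g_\cA=\sum_{A\in\cA}P_A(g)\one_A$. Since this operation contracts the norm,
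\begin{equation}\label{eq:refine}
\|g-g_\cA\|\le2\|g-g'\|+\|g'-g'_\cA\| .
\end{equation}

\subsection{Description of the algorithm}

We build $\hat f_{N-1},\dots,\hat f_1$ backwards and write $Y_j=F_j(\hat f)$. The training sample at date $j$ consists of the values of $(X_j,Y_{j+1})$ on the $M$ paths. The function $\hat f_j$ is the average of $B$ trees. Each is grown on its own resample of size $s\le M$, drawn uniformly with or without replacement. The draws of different trees are independent of each other and of the paths. The \emph{single tree} algorithm is the case $B=1$, $s=M$, without replacement.

We study the in-sample price and the resimulated price,
\[
\hat U=\max(Z_0,P_MY_1),\qquad \tilde U=\max(Z_0,PY_1),\qquad \cE_M=|\hat U-U_0|+|\tilde U-U_0| .
\]
The parameters $p,k,s,B$ may depend on $M$. We work under one of two assumptions.
\begin{itemize}
\item[(H1)] $\cX=[0,1]^d$ and $0<q\le1$.
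\item[(H2)] $\cX=\R^d$ and $q=0$. The increments $X_{j+1}-X_j$ are independent Gaussian vectors with invertible covariances. For some $a$, $|h_j(x)|\le ae^{a|x|}$. For each $\delta$, either all the $h_j$ are non-decreasing in $x^\delta$ or all are non-increasing in $x^\delta$.
\end{itemize}
Assumption (H2) covers the Black--Scholes model in logarithmic coordinates. Greedy cuts only use the order of the coordinates, so the logarithm plays no role in the algorithm. By backward induction, $V_j$ and $C_j$ have exponential growth and the same monotonicity as the payoffs.

\section{Convergence of the algorithm}\label{sec:cv}
\subsection{Notation}

Let $Q_j$ be the conditional expectation of $Y_{j+1}$ given $X_j$ under $P$, and let $r_j=P(V_j-Y_j)$. Since $Y_{j+1}$ is the payoff of a stopping rule, $Q_j\le C_j$. Hence
\begin{equation}\label{eq:basic}
r_N=0,\qquad \|C_j-Q_j\|=r_{j+1},\qquad \cE_M\le2r_1+|(P_M-P)Y_1| .
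\end{equation}
We denote by $\cT$ one of the trees of date $j$, by $\cA$ its partition, by $A(x)$ the leaf containing $x$, and by $P_S$ the empirical law of its resample. For an integer $L$, specified in each proof, put
\[
D(\nu,\nu';W)=\sup_{g\in\cG_L}|(\nu-\nu')(gW)|,\qquad \Delta=D(P_S,P;1)+D(P_S,P;Y_{j+1}).
\]
For a box $A$, let $\ell_\delta(A)$ be the minimum of $1$ and the length of $A$ in direction $\delta$, and let
\[
\gamma_f(A)=\sup_{\delta,t}\big|\Cov_A(f,\ind{x^\delta\le t})\big| .
\]
Under (H2) this supremum is attained. The letter $c$ denotes constants that do not depend on $M,p,k,s,B$. All suprema run over Borel families with finitely many parameters, and are therefore universally measurable.

\subsection{Convergence of the conditional expectations}
\subsubsection{Preliminary results}

The first lemma is the usual propagation of errors, see \citep{CLP,Egloff}.

\begin{lemma}\label{lem:prop}
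For $1\le j\le N-1$ and $\varepsilon>0$,
\[
r_j\le r_{j+1}+\varepsilon+P\big(|h_j-C_j|\ind{|\hat f_j-C_j|>\varepsilon}\big)
\qquad\text{and}\qquad r_j\le r_{j+1}+\|\hat f_j-Q_j\| .
\]
\end{lemma}
\begin{proof}
Let $I=\ind{h_j\ge\hat f_j}$, so that $r_j=P(\max(h_j,C_j)-Ih_j-(1-I)Q_j)$. For any function $g$,
\[
\max(h_j,g)-Ih_j-(1-I)g\le|h_j-g|\ind{|h_j-g|\le|\hat f_j-g|},
\]
because the left side vanishes unless $h_j$ lies between $g$ and $\hat f_j$. Take $g=C_j$ for the first claim. For the second, take $g=Q_j$ and use $\max(h_j,C_j)-\max(h_j,Q_j)\le C_j-Q_j$.
\end{proof}

\begin{lemma}\label{lem:tree}
Suppose that $\cT$ has at most $L$ leaves, or at most $L/(2d+1)$ occupied leaves. For $K\ge1$,
\[
P\big(|\cT-(Q_j)_\cA|\wedge1\big)\le4K\Delta+PZ^*/K .
\]
If the payoffs lie in $[0,1]$, then $\|\cT-(Q_j)_\cA\|\le4\Delta$.
\end{lemma}
\begin{proof}
Write $Y=Y_{j+1}$. Choosing $g$ to be a suitable sign on each leaf, and using \eqref{eq:occ}, we get
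\[
\sum_{A\in\cA}|(P_S-P)(A)|\le D(P_S,P;1),\qquad\sum_{A\text{ occupied}}|(P_S-P)(Y\one_A)|\le D(P_S,P;Y).
\]
The leaves with $P_S(A)<P(A)/2$ thus have total probability at most $2D(P_S,P;1)$. On any other leaf of positive probability,
\[
P(A)\,|\cT-P_AY|\le2|(P_S-P)(Y\one_A)|+2|P_AY|\,|(P_S-P)(A)| .
\]
Sum over those with $|P_AY|\le K$. The remaining leaves have total probability at most $PZ^*/K$, and there are none if $K=1$ and the payoffs lie in $[0,1]$.
\end{proof}

Under (H2) we use three facts on log-concave measures.
\begin{itemize}
\item[(F1)] The marginals of a log-concave law, and their survival functions, are log-concave (Pr\'ekopa's theorem, see \citealp{BL}).
\item[(F2)] Conditioning a Gaussian vector on a convex set does not increase the variance of any linear form \citep{BL}.
\item[(F3)] If $\nu$ is a log-concave law on $\R^d$ with mean $\bar x$ and $f$ is smooth, then $\nu|f-\nu f|\le c\,(\nu|x-\bar x|^2)^{1/2}\,\nu|\nabla f|$, with $c$ universal. This is the functional form of the Kannan--Lov\'asz--Simonovits bound on the Cheeger constant, as proved in \citep{Bobkov}.
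\end{itemize}
The next lemma takes the place of the midpoint cuts. It says that a nearly monotone function is nearly constant on the boxes where no single cut is useful.

\begin{lemma}\label{lem:gauss}
Assume (H2) and fix $1\le j\le N-1$. Let $f(x)=\E[u(x+X_{j+1}-X_j)]$, where $|u(x)|\le ae^{a|x|}$. For every $n\ge1$, every $\theta\in(0,1]$ and every finite partition $\cA$ into boxes,
\[
\|f-f_\cA\|\le c\Big(\frac1\theta\sum_{A\in\cA}P(A)\gamma_f(A)+\theta^n+\|\nabla(f-C_j)\|\Big),
\]
where $c$ depends only on $n$, $a$ and the law of $X$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $X_j$. The functions $\lambda_\delta=\partial_\delta\log\varphi$ are affine. Fix $A$ and write $\tilde f=f-P_Af$, $\gamma=\gamma_f(A)$, $\ell_\delta=\ell_\delta(A)$ and $w(A)=P_A(e^{2(a+1)|x|})$. Differentiating the Gaussian kernel shows that $f$ is smooth, and that each of its derivatives is bounded by $ce^{a|x|}$.

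The truncation of $x^\delta$ at $\pm1/\theta$ equals $1/\theta-\int_{-1/\theta}^{1/\theta}\ind{x^\delta\le t}\,dt$, and differs from $x^\delta$ by at most $\theta^n|x|^{n+1}$. Hence $|\Cov_A(f,x^\delta)|\le2\gamma/\theta+c\theta^nw(A)$ for every $\delta$. As $\lambda_\delta$ is affine,
\begin{equation}\label{eq:score}
|\Cov_A(f,\lambda_\delta)|\le c\big(\gamma/\theta+\theta^nw(A)\big).
\end{equation}

Let $J$ be the interior of the side of $A$ in direction $\delta$. For $t\in J$, put
\[
G(t)=\Cov_A(f,\ind{x^\delta\le t})=\frac1{P(A)}\int_{A\cap\{x^\delta\le t\}}\tilde f\varphi .
\]
For $i\ge1$, $P(A)G^{(i)}(t)$ is the integral of $\partial_\delta^{i-1}(\tilde f\varphi)$ over the slice $A\cap\{x^\delta=t\}$. Therefore
\begin{equation}\label{eq:stein}
\int_JG''=P_A(\partial_\delta f)+\Cov_A(f,\lambda_\delta),\qquad\int_J|G^{(n+2)}|\le c\,w(A).
\end{equation}
The first identity is Stein's integration by parts, with its boundary terms.

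Each $t\in J$ lies in an interval $J'\subset J$ of length $\theta\ell_\delta\le\theta$. On $J'$, the Taylor polynomial of $G$ of degree $n+1$ at $t$ is bounded by $\gamma+c\theta^{n+1}w(A)$. Markov's inequality for the derivative of a polynomial then gives
\[
\theta\ell_\delta|G'(t)|\le c\big(\gamma+\theta^{n+1}w(A)\big).
\]
Since $|\int_JG''|\le2\sup_J|G'|$, we deduce from \eqref{eq:score} and \eqref{eq:stein} that
\[
\ell_\delta\,|P_A(\partial_\delta f)|\le c\big(\gamma/\theta+\theta^nw(A)\big).
\]
The derivative $\partial_\delta C_j$ has a constant sign, so $P_A|\partial_\delta f|\le|P_A(\partial_\delta f)|+2P_A|\partial_\delta(f-C_j)|$.

Under $P_A$, the vector $(x^\delta/\ell_\delta)_\delta$ is log-concave. Its coordinates have variance at most $c$: this is clear for sides of length at most $1$, and follows from (F2) for the others. By (F3),
\[
P_A|\tilde f|\le c\sum_\delta\ell_\delta P_A|\partial_\delta f|\le c\big(\gamma/\theta+\theta^nw(A)+P_A|\nabla(f-C_j)|\big).
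\]
Multiply by $P(A)$ and sum, noting that $\sum_AP(A)w(A)=P(e^{2(a+1)|x|})<\infty$.
\end{proof}

\subsubsection{Approximation of the continuation values}

\begin{proposition}\label{prop:step}
Fix $j$ and let $M\to\infty$ with $p\to\infty$. Assume either (H1), or (H2) and $k=o(s)$. Suppose that $r_{j+1}$ and $\Delta$ tend to $0$ in probability, and that $\cT$ has at most $L/(2d+1)$ occupied leaves with probability tending to one. Then $P(|\cT-C_j|\wedge1)\to0$ in probability.
\end{proposition}
\begin{proof}
Write $C=C_j$. By Lemma~\ref{lem:tree} and \eqref{eq:basic}, with probability tending to one,
\begin{equation}\label{eq:step}
P(|\cT-C|\wedge1)\le4K\Delta+PZ^*/K+r_{j+1}+\|C-C_\cA\| .
\end{equation}
It suffices to prove that $\E\|C-C_\cA\|\to0$.

{\bf Under (H1).} Fix $x$. At each level, a given side of the cell containing $x$ is halved with conditional probability at least $q/d$, and it never grows. For the $\ell^1$ diameter, this gives
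\begin{equation}\label{eq:diam}
\E[\diam A(x)]\le d\big(1-\tfrac q{2d}\big)^p .
\end{equation}
So $\E\|g-g_\cA\|\to0$ for Lipschitz $g$. Such functions are dense in $L^1$ of any law on $[0,1]^d$, and \eqref{eq:refine} concludes.

{\bf Under (H2).} Let $\Gamma(A)$ be the largest gain of an admissible cut of $A$ over all directions, or $0$ if there is none. The indicator of a box belongs to $\cG_{2d+1}$, so
\[
\rho:=\sup_{A\text{ box}}\big(|(P_S-P)(A)|+|P_S(Y_{j+1}\one_A)-P(C\one_A)|\big)\le\Delta+r_{j+1}.
\]
Let $\varepsilon>0$ and suppose that $P(A)\gamma_C(A)^2\ge\varepsilon$. Take a cut attaining $\gamma_C(A)$, with parts $A_l,A_r$. The Cauchy--Schwarz inequality gives
\[
\varepsilon\le P(C^2\one_A)\min(P_A(A_l),P_A(A_r)).
\]
As $C^2$ is integrable, $P(A_l)$ and $P(A_r)$ exceed a positive number that does not depend on $A$. If $\rho+k/s$ is small enough in terms of $\varepsilon$, this cut is therefore admissible, and its gain is within $\varepsilon$ of its population value $P(A)\gamma_C(A)^2/(P_A(A_l)P_A(A_r))$. Thus, with probability tending to one,
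\[
P(A)\gamma_C(A)^2\le\Gamma(A)+\varepsilon\qquad\text{for every box }A.
\]

We now add up the gains over the levels, as in \citep{Chi,KT}. Let $\cA_i$ be the partition at level $i$, and fix $n$. The direction attaining $\Gamma(A)$ is drawn with conditional probability at least $1/d$, and the gains of all cuts add up to at most $P_S(Y_{j+1}^2)$. Hence
\[
\sum_{i<n}\E\sum_{A\in\cA_i}\Gamma(A)\le d\,P(Z^{*2}).
\]
These partitions have at most $2^n$ cells, $\sum_AP(A)\gamma_C(A)^2\le P(C^2)$ always holds, and $\varepsilon$ is arbitrary. It follows that
\[
\limsup_M\frac1n\sum_{i<n}\E\sum_{A\in\cA_i}P(A)\gamma_C(A)^2\le\frac cn .
\]
By \eqref{eq:refine}, $\|C-C_\cA\|\le2\|C-C_{\cA_i}\|$ for $i\le p$. Lemma~\ref{lem:gauss} with $f=C$ and the Cauchy--Schwarz inequality give $\limsup_M\E\|C-C_\cA\|\le c(\theta^{-1}n^{-1/2}+\theta)$. Let $n\to\infty$ and then $\theta\to0$.
\end{proof}

\subsection{Convergence of the Monte Carlo approximation}
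\subsubsection{Uniform deviations}

The responses at date $j$ depend on all the paths through the later trees. Following \citet{Egloff} and \citet{Zanger}, we deal with this by a bound that is uniform over exercise rules. Let $\cH$ be the set of $f=(f_1,\dots,f_{N-1})$ such that each $f_i$ is a linear combination of $B$ elements of $\cG_L$. Put $R(K)=P(Z^*\ind{Z^*>K})$, and $\psi(u)=\sqrt{u\log(ed/u)}$ for $u\le1$, with $\psi(u)=\psi(1)$ for $u>1$.

\begin{lemma}\label{lem:dev}
Let $K\ge1$ and $|W|\le Z^*$. With a universal constant $c$, the following bounds hold.
\begin{itemize}
\item[(a)] If $W$ is a fixed function, $\E D(P_M,P;W)\le cK\psi(L/M)+2R(K)$.
\item[(b)] If $W$ depends on the $M$ paths and the later trees, $\E D(P_S,P_M;W)\le cK\psi(L/s)+2R(K)$.
\item[(c)] For $0\le j<N$, $\E\sup_{f\in\cH}D(P_M,P;F_{j+1}(f))\le cK\sqrt{NB}\,\psi(L/M)+2R(K)$.
\end{itemize}
\end{lemma}
\begin{proof}
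The paths with $Z^*>K$ contribute at most $2R(K)$, so we multiply all functions by $\ind{Z^*\le K}$. Let $\nu_n$ be the empirical law of $n$ independent draws from $\nu$. If a class of functions bounded by $K$ has at most $\cN$ restrictions to any $n$ points, symmetrization and the maximal inequality for Rademacher sums give
\[
\E\sup_g|(\nu_n-\nu)g|\le2K\sqrt{2\log(2\cN)/n},
\]
see \citep[Section 3]{BBL}. We may assume $L\le n$, since the claims are otherwise trivial.

By linearity, the supremum defining $D$ can be restricted to functions with values $\pm1$. Lemma~\ref{lem:count} gives $\cN\le(8edn/L)^L$, which proves (a). Taking $\nu=P_M$, conditionally on the paths and the later trees, proves (b) for sampling with replacement. By Hoeffding's comparison theorem \citep[Proposition A.1.9]{VdVW}, the expectation of a convex function of $P_S$ is no larger without replacement.

For (c), fix a date $i$ and the partitions of the $n$ points induced by the $B$ trees. Then $f_i(x)$ is linear in at most $BL$ leaf values, so the sets $\{h_i\ge f_i\}$ have VC dimension at most $BL$ \citep{WD}. By Sauer's lemma they have at most $(en/L)^{BL}$ restrictions. The cash flows are determined by the exercise decisions, so on $n$ paths
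\begin{equation}\label{eq:policies}
\{F_{j+1}(f):f\in\cH\}\ \text{has at most}\ (4edn/L)^{2NBL}\ \text{restrictions.}
\end{equation}
This proves (c).
\end{proof}

\subsubsection{The joint limit}

\begin{theorem}\label{thm:joint}
Consider the single tree algorithm. Assume either (H1), or (H2) and $k=o(M)$. Suppose that $p\to\infty$ and that, at each date, the number of occupied leaves divided by $M$ tends to $0$ in probability. Then
\[
\lim_{M\to\infty}\E[\cE_M]=0 .
\]
The condition on the leaves holds if $2^p=o(M)$, and also if $q=0$ and $k\to\infty$.

Under (H1) with $2^p=o(M)$, suppose moreover that the draws are shared within each level and are the same for all $M$, and that the paths are the first $M$ of one sequence. Then $\cE_M\to0$ almost surely.
\end{theorem}
\begin{proof}
Choose integers $L_0=o(M)$ that bound the numbers of occupied leaves with probability tending to one, and take $L=(2d+1)L_0$. On this event, $\hat f\in\cH$ by \eqref{eq:occ}. Letting $M$ and then $K$ go to infinity in Lemma~\ref{lem:dev}, we see that $(P_M-P)Y_1$ and, at every date, $\Delta$ tend to $0$ in probability.

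If $r_{j+1}\to0$ in probability, Proposition~\ref{prop:step} applies. Since $|h_j-C_j|$ is integrable, the first bound of Lemma~\ref{lem:prop} gives $r_j\to0$ in probability. By backward induction and \eqref{eq:basic}, $\cE_M\to0$ in probability. The bound $\cE_M\le P_MZ^*+3PZ^*$ gives uniform integrability.

For the last claim, changing one path changes the truncated suprema of Lemma~\ref{lem:dev} by at most $2K/M$. By McDiarmid's inequality and the Borel--Cantelli lemma, they tend to $0$ almost surely. The strong law controls the paths with $Z^*>K$. Almost surely, every direction is halved at infinitely many levels, so the largest diameter of a leaf tends to $0$, and hence $\|C_j-(C_j)_\cA\|\to0$. The same induction, based on \eqref{eq:step}, now holds almost surely.
\end{proof}

Small leaves let a path see its own future. This is the look-ahead bias, studied for linear regression by \citet{Woo}; see \citep{CSW} for the inconsistency of small leaves in a single regression. To exhibit it, consider the following \emph{test model}. Let $N=3$, let $X_1$ be deterministic, let $X_2,X_3$ be independent and uniform on $[0,1]^d$, and set
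\[
Z_0=0,\qquad Z_1=z>0,\qquad Z_2=0,\qquad Z_3=\xi:=2X_3^1-1 .
\]
Then $U_0=z$. A tree grown on the full sample at date $1$ predicts $\beta=P_M(\xi\ind{\hat f_2(X_2)>0})$. If $\beta>z$, then $\hat U=\beta$ and $\tilde U=0$.

\begin{proposition}\label{prop:nec}
In the test model, let $\hat L$ be the number of occupied leaves of the single tree at date $2$. If $\E[\cE_M]\to0$ for every $z>0$, then $\hat L/M\to0$ in probability and $2^{qp}=o(M)$.
\end{proposition}
\begin{proof}
Let $\xi_A$ be the sum of the responses in the leaf $A$, so that $2\beta=M^{-1}\sum_A|\xi_A|+P_M\xi$. Condition on the values of $X_2$. For a fixed partition into $i$ blocks, the sums $\xi_A$ are independent and have densities at most $1/2$. So $\sum_A|\xi_A|\le v$ has probability at most $v^i/i!\le(ev/i)^i$. Take $v=i^2/(8e^2dM)$. By Lemma~\ref{lem:count}, this event occurs for some tree partition with $i$ blocks with probability at most $2^{-i}$. Hence, with probability tending to one, $\hat L\ge\varepsilon M$ implies $\beta>\varepsilon^2/(17e^2d)$. Taking $z$ equal to this number proves the first claim.

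The number of midpoint cuts leading to $A(x)$ is binomial with parameters $p$ and $q$, and has median at least $\lfloor qp\rfloor$. Thus $\vol A(x)\le2^{1-qp}$ with probability at least $1/2$. Integrating in $x$,
\[
\tfrac12\le\E[\vol(\text{unoccupied leaves})]+\E[1\wedge\hat L\,2^{1-qp}].
\]
The first term tends to $0$ by the first claim, \eqref{eq:occ} and Lemma~\ref{lem:dev}(a). The second would tend to $0$ along any subsequence on which $2^{qp}/M$ is bounded below.
\end{proof}

The condition on the leaves in Theorem~\ref{thm:joint} therefore cannot be weakened, for any $q>0$. The condition $2^p=o(M)$ cannot be weakened for $q=1$.

\subsection{Rates of convergence}
\subsubsection{Trees with midpoint cuts}

\begin{proposition}\label{prop:midrate}
Assume (H1) and that the payoffs lie in $[0,1]$. Suppose that $x\mapsto\E[u(X_{j+1})\mid X_j=x]$ is $\Lambda$-Lipschitz for the $\ell^1$ norm, for every $j$ and every measurable $u:\cX\to[0,1]$. Then, with a universal constant $c$,
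\[
\E[\cE_M]\le cN\Big(\Lambda d\big(1-\tfrac q{2d}\big)^p+\psi(2^p/s)+\sqrt{NB}\,\psi(2^p/M)\Big).
\]
\end{proposition}
\begin{proof}
Take $L=2^p$. The function $Q_j$ is $\Lambda$-Lipschitz, so Lemma~\ref{lem:tree} gives $\|\cT-Q_j\|\le4\Delta+\Lambda P(\diam A(\cdot))$. Average over the trees and sum the second bound of Lemma~\ref{lem:prop} over $j$. Conclude with \eqref{eq:basic}, \eqref{eq:diam} and Lemma~\ref{lem:dev} for $K=1$.
\end{proof}

\subsubsection{Greedy trees in the Black--Scholes model}

In the next two lemmas we assume (H2), $d_0=d$, $p=\infty$, and payoffs in $[0,1]$. We take $L=2\lfloor M/k\rfloor$ and suppose that $2\le L\le s$. Every tree has at most $L/2$ leaves. We measure the sampling error in a box $A$ by
\[
e(A)=\sup\Big(\sqrt{P_S(W\one_{A'})}-\sqrt{P(W\one_{A'})}\Big)^2,\qquad\kappa(A)=\sqrt{e(A)/P(A)},
\]
where $W\in\{1,Y_{j+1}\}$ and $A'$ runs over the parts of all cuts of $A$. The reuse of the paths may make $e(A)$ large in some cells, but the sum over a partition stays small. The proof uses the offset symmetrization of \citet{LRS}.

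\begin{lemma}\label{lem:chi}
Let $\chi$ be the supremum of $\sum_{A\in\cA'}e(A)$ over the tree partitions $\cA'$ with at most $L/2$ cells. Then $\E\chi\le cNBL\log(M)/s$, where $c$ depends only on $d$.
\end{lemma}
\begin{proof}
Let $H(\nu,\nu';W)$ be the supremum of $\sum_A(\sqrt{\nu(W\one_A)}-\sqrt{\nu'(W\one_A)})^2$ over the tree partitions with at most $L$ cells. Cutting each cell of $\cA'$ once, we get
\[
\chi\le\sum_{W\in\{1,Y_{j+1}\}}H(P_S,P;W)\le2\sum_{W\in\{1,Y_{j+1}\}}\big(H(P_S,P_M;W)+H(P_M,P;W)\big).
\]
Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)=\max_{|g|\le1}[2g(u-v)-g^2(u+v)]$,
\begin{equation}\label{eq:offset}
H(\nu_n,\nu;W)\le\sup_{g\in\cG_L}\big[2(\nu_n-\nu)(gW)-(\nu_n+\nu)(g^2W)\big].
\end{equation}
Rounding the values of $g$ to multiples of $1/n$ changes the bracket by at most $8/n$.

Let $\nu_n$ be the empirical law of $n$ independent draws from $\nu$. Let $W$ range over a class of $[0,1]$-valued functions such that the rounded pairs $(g,W)$ have at most $\cN$ restrictions to $n$ paths. Introduce an independent copy of the sample and independent signs $\zeta_i$. The expected supremum of the bracket over the rounded pairs is then at most
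\[
\frac4n\,\E\max_{g,W}\sum_{i=1}^n\big(\zeta_ig_iW_i-\tfrac12g_i^2W_i\big)\le\frac{4\log\cN}n .
\]
Indeed, given the sample, the exponential of each sum has mean at most $1$, because $W_i^2\le W_i$.

For $H(P_M,P;W)$, let $W$ range over $1$ and the $F_{j+1}(f)$ with $f\in\cH$. Lemma~\ref{lem:count} and \eqref{eq:policies} give $\log\cN\le cNBL\log M$. For $H(P_S,P_M;W)$, condition on the paths and the later trees, so that $W$ is fixed and $\log\cN\le cL\log M$. The right side of \eqref{eq:offset} is convex in $\nu_n$, so Hoeffding's comparison again covers sampling without replacement.
\end{proof}

\begin{lemma}\label{lem:sides}
There is $\Lambda\ge1$, depending only on the law of $X$, with the following property. Let $\eta>0$ and $\ell(A)=\max_\delta\ell_\delta(A)$. If a node $A$ of $\cT$ satisfies
\begin{equation}\label{eq:active}
\gamma_{Q_j}(A)>\eta+100\,\kappa(A)+\frac{4\Lambda\,\ell(A)\,k}{s\,P(A)},
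\end{equation}
then $A$ is cut, and both children have length at least $\eta/(14\Lambda)$ in the direction of the cut.
\end{lemma}
\begin{proof}
Write $Q=Q_j$, $\gamma=\gamma_Q(A)$, $e=e(A)$ and $\kappa=\kappa(A)$. Let $m_\delta(t)$ be the mean of $Q$ under $P_A$ given $x^\delta=t$. Its derivative is the mean of $\partial_\delta Q$ plus the covariance of $Q$ and $\lambda_\delta$, both under this conditional law. The first term is bounded because $Q$ is a Gaussian convolution of a $[0,1]$-valued function. The second is bounded by (F2). So $m_\delta$ is $\Lambda$-Lipschitz, for some $\Lambda\ge1$ depending only on the law of $X$.

{\bf Step 1: empirical and population gains.} For a part of a cut, let $\hat\pi,\hat y$ be its $P_S$-probability and mean response. Let $\pi,y$ be the same quantities under $P$; note that $y$ is also the mean of $Q$ on that part. By the definition of $e$, we have $|\sqrt{\hat\pi}-\sqrt\pi|\le\sqrt e$ and
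\[
(\hat\pi\vee\pi)\,|\hat y-y|\le|\hat\pi\hat y-\pi y|+|\hat\pi-\pi|\le4\sqrt{e\,(\hat\pi\vee\pi)} .
\]
Thus $\sqrt\pi\,|\hat y-y|\le4\sqrt e$. The square root of the gain \eqref{eq:gain} is $\omega(\sqrt{\hat\pi_l},\sqrt{\hat\pi_r})|\hat y_l-\hat y_r|$, where $\omega(x,x')=xx'/\sqrt{x^2+x'^2}$. This function is $1$-Lipschitz in each variable and is at most $x\wedge x'$. Write the empirical and population gains as $P(A)\hat\sigma^2$ and $P(A)\sigma^2$, with $\hat\sigma,\sigma\ge0$. For every admissible cut, we obtain
\begin{equation}\label{eq:sigma}
|\hat\sigma-\sigma|\le10\kappa .
\end{equation}
If the left part has probability $u$ under $P_A$, then
\begin{equation}\label{eq:sigma2}
\sigma=\sqrt{u(1-u)}\,|y_l-y_r|=\sqrt{\frac u{1-u}}\,|y_l-P_AQ|=\frac{|\Cov_A(Q,\ind{x^\delta\le t})|}{\sqrt{u(1-u)}} .
\end{equation}

{\bf Step 2: the node is cut.} Take a cut attaining $\gamma$. It has $\sigma\ge2\gamma$. Let $u_0\le1/2$ be the smaller of the $P_A$-probabilities of its parts. We have $\gamma\le u_0|y_l-y_r|\le u_0\min(1,\Lambda\ell(A))$. By \eqref{eq:active},
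\[
u_0P(A)\ge4k/s\qquad\text{and}\qquad u_0\ge\gamma\ge\gamma^2\ge4\kappa^2 .
\]
Any part of a cut with $\pi\ge u_0P(A)$ therefore has $\sqrt{\hat\pi}\ge\sqrt\pi-\sqrt e\ge\sqrt\pi/2$, and so holds at least $k$ sample points. In particular our cut is admissible. Its gain is positive by \eqref{eq:sigma}, so $A$ is cut.

From now on, $(\delta,t)$ is the cut actually made, and $\sigma$, $u$, $y_l$ refer to it. By \eqref{eq:sigma}, $\sigma\ge2\gamma-20\kappa\ge\gamma$. For the same reason, the value $\sigma'$ of any other admissible cut satisfies
\begin{equation}\label{eq:opt}
\sigma'\le\sigma+20\kappa\le\tfrac65\sigma .
\end{equation}

{\bf Step 3: the children are not thin.} By symmetry we only consider the left child. We may suppose that its side has a finite left end $t_0$, and we put $v=t-t_0$. By (F1),
\begin{equation}\label{eq:surv}
P_A(x^\delta>t_0+bv)\le(1-u)^b\qquad\text{for all }b\ge1 .
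\end{equation}

Suppose that $u\ge1/10$. Then \eqref{eq:surv} gives $P_A((x^\delta-t_0)^2)\le v^2(1+\int_0^\infty2b\,(0.9)^b\,db)\le(14v)^2$. Now $\sigma^2$ is the variance of the conditional mean of $m_\delta(x^\delta)$ given the side of the cut. Hence $\sigma\le14\Lambda v$.

Suppose that $u<1/10$. Let $t'$ be such that $P_A(x^\delta\le t')=2u$. Since $(1-u)^3\le1-2u$, \eqref{eq:surv} gives $t'\le t_0+3v$. The cut $(\delta,t')$ is admissible: its left part contains the left child, and its right part has $P_A$-probability at least $4/5\ge u_0$. The left means of the two cuts are averages of $m_\delta$ over subintervals of $[t_0,t']$, so they differ by at most $3\Lambda v$. By \eqref{eq:sigma2},
\[
\sigma'\ge\sqrt{\frac{2u}{1-2u}}\,\big(|y_l-P_AQ|-3\Lambda v\big)\ge\sqrt2\,\sigma-\tfrac32\Lambda v .
\]
Together with \eqref{eq:opt}, this gives $\sigma\le8\Lambda v$. In both cases $14\Lambda v\ge\sigma\ge\gamma>\eta$.
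\end{proof}

\begin{theorem}\label{thm:rate}
Assume (H2). Take $d_0=d$, $p=\infty$, $k=\lceil M^{2/(d+2)}\rceil$, and $s\ge\alpha M$ for a fixed $\alpha>0$. For every $\varepsilon>0$, there is a constant $c$ such that, for all $M$ and $B$,
\[
\E[\cE_M]+\max_{1\le j<N}\E\|\hat f_j-C_j\|\le c\,\sqrt B\,M^{-\frac1{d+2}+\varepsilon}.
\]
\end{theorem}
\begin{proof}
We may assume that $M$ is large. Put $\eta=M^{-1/(d+2)}$, so that $\eta^{-2}\le k\le2\eta^{-2}$.

{\bf Step 1: payoffs in $[0,1]$.} In this step the constants depend only on $\alpha$, $\varepsilon$ and the law of $X$. By Lemma~\ref{lem:sides}, no leaf of $\cT$ satisfies \eqref{eq:active}. On each branch, keep the first node that violates \eqref{eq:active}. These nodes form a tree partition $\cA'$, coarser than $\cA$. By the same lemma, all their sides have length at least $\eta/(14\Lambda)$.

Let $\cA''$ consist of the cells of $\cA'$ that meet $[-\log M,\log M]^d$. The other cells have total probability at most $c/M$. Each $A\in\cA''$ has volume at least $\prod_\delta\ell_\delta(A)$ inside $[-1-\log M,1+\log M]^d$. Hence
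\[
\sum_{A\in\cA''}\ell(A)\le c(\log M)^d\eta^{1-d}.
\]
Sum the reverse of \eqref{eq:active} over $\cA''$, and use $\sum_AP(A)\kappa(A)\le\sqrt\chi$. This gives
\[
\sum_{A\in\cA'}P(A)\gamma_{Q_j}(A)\le\eta+100\sqrt\chi+c(\log M)^d\eta^{1-d}\,\frac ks+\frac cM .
\]
We have $\eta^{1-d}k/s\le c\eta$, and $\E\chi\le cB\eta^2\log M$ by Lemma~\ref{lem:chi}. The expectation of the last sum is therefore at most $c\sqrt B\,\eta(\log M)^d$.

The function $Q_j$ need not be monotone, but its gradient is close to that of $C_j$. Indeed, $(C_j-Q_j)(x)$ is the mean of $u(x+X_{j+1}-X_j)$, where $u$ is $V_{j+1}$ minus the conditional mean of $Y_{j+1}$ given $X_{j+1}$. We have $0\le u\le1$ and $P(u(X_{j+1}))=r_{j+1}$. Let $\Xi$ be the centered increment between dates $j$ and $j+1$. Differentiating the Gaussian kernel, and splitting according to whether $|\Xi|\le\log M$, we get
\[
\|\nabla(C_j-Q_j)\|\le cP\big(u(X_{j+1})|\Xi|\big)\le c\,(r_{j+1}\log M+1/M).
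\]

Apply Lemma~\ref{lem:gauss} to $Q_j$ and $\cA'$, with $\theta=M^{-\varepsilon/2}$ and $n\ge2/\varepsilon$. By \eqref{eq:refine}, passing from $\cA'$ to $\cA$ at most doubles the error. Lemma~\ref{lem:dev} bounds $\E\Delta$ and $\E|(P_M-P)Y_1|$ by $c\eta\sqrt{B\log M}$. Using Lemma~\ref{lem:tree} and averaging over the trees, we obtain
\[
\E\|\hat f_j-Q_j\|\le c\sqrt B\,\eta M^{\varepsilon/2}(\log M)^d+c\log M\;\E[r_{j+1}] .
\]
Both $r_j$ and $\|\hat f_j-C_j\|$ are at most $r_{j+1}+\|\hat f_j-Q_j\|$. By backward induction, their expectations are at most $c\sqrt B\,\eta M^{\varepsilon/2}(\log M)^{d+N}$. With \eqref{eq:basic}, this proves the claim.

{\bf Step 2: general payoffs.} Truncate the payoffs at $\pm K$, with $K=M^\varepsilon$. This preserves their monotonicity. All leaves are occupied, so the algorithm commutes with an increasing affine change of the payoffs. The errors of the truncated problem are thus at most $2K$ times the bound of Step 1.

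Run the two problems with the same paths and draws. If $Z^*\le K$ on all $M$ paths, they produce the same trees and the same $\hat U$, and their values of $\tilde U$ differ by at most $2R(K)$. Their values of $U_0$, and of $C_j$ in norm, differ by at most $R(K)$. The opposite event has probability at most $MP(Z^*>K)$, and the errors are always at most $c(MP_MZ^*+PZ^*)$. Since $Z^*$ has moments of all orders, the Cauchy--Schwarz inequality shows that all these corrections are $O(1/M)$. We obtain the theorem with $2\varepsilon$ in place of $\varepsilon$.
\end{proof}

For a single tree with this leaf size, the exponent is exact for the continuation values. Suppose that all partial derivatives of $C_j$ are non-zero on some closed cube. On a box $A$ inside this cube, $\int_A|C_j-y|\ge c\vol(A)^{1+1/d}$ for every constant $y$, as one sees by integrating along the longest side. There are at most $M/k$ leaves, so Jensen's inequality gives $\|\hat f_j-C_j\|\ge cM^{-1/(d+2)}$. We do not claim that the exponent is exact for the price.

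\section{Random forests}\label{sec:forest}

The bounds above deteriorate with $B$, because the exercise regions of a forest form a class that grows with the number of trees. To allow any $B$, we compare the decisions of the forest with the optimal ones, path by path.

\begin{theorem}\label{thm:forest}
Assume either (H1), or (H2) and $k=o(s)$. Let $p,s\to\infty$, and suppose that each tree has at most $L_0$ occupied leaves, with $L_0$ deterministic. Assume that the payoffs are bounded and $L_0=o(s)$, or that they are square integrable and $L_0\log^2s=o(s)$. Then $\E[\cE_M]\to0$ and $\E\|\hat f_j-C_j\|\to0$ in each of the following cases:
\begin{itemize}
\item[(i)] $P(h_j=C_j)=0$ for $1\le j<N$, and $B$ depends on $M$ in an arbitrary way;
\item[(ii)] $B\,\psi(L_0/M)^2\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $L=(2d+1)L_0$, and put $\bar P=P+P_M$ and $Y_j^*=F_j(C_1,\dots,C_{N-1})$. We prove by backward induction that $r_j\to0$ in probability and, in case (i), that $\E\bar P|Y_j-Y_j^*|\to0$. Both quantities vanish for $j=N$. Assume the claim for $j+1$.

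{\bf Step 1: each tree converges in measure.} In case (i),
\[
D(P_M,P;Y_{j+1})\le D(P_M,P;Y^*_{j+1})+\bar P|Y_{j+1}-Y_{j+1}^*|,
\]
which tends to $0$ in mean by Lemma~\ref{lem:dev}(a). In case (ii), the left side tends to $0$ in mean by Lemma~\ref{lem:dev}(c). With parts (a) and (b), we get $\E\Delta\to0$. Proposition~\ref{prop:step} gives $\E P(|\cT-C_j|\wedge1)\to0$.

To pass to $P_M$, approximate $C_j$ in $L^1$ by a function $C'$ taking finitely many values $y_i$. Then
\[
|\cT-C'|\wedge1=\sum_i(|\cT-y_i|\wedge1)\ind{C'=y_i}.
\]
Each term is the product of an element of $\cG_L$ and a fixed function. By Lemma~\ref{lem:dev}(a), $(P_M-P)(|\cT-C'|\wedge1)\to0$ in mean. Since $\E\bar P|C_j-C'|=2\|C_j-C'\|$ is arbitrarily small, $\E\bar P(|\cT-C_j|\wedge1)\to0$.

{\bf Step 2: uniform integrability.} We claim that
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\limsup_M\E\bar P\big(|\cT|\ind{|\cT|>K}\big)=0 .
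\end{equation}
This is clear for bounded payoffs. Otherwise we use the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL}. For $n\ge3$ independent draws from $\nu$, it implies that, with probability at least $1-n^{-2}$, all boxes satisfy
\[
\nu(A)\le2\nu_n(A)+c\log(n)/n\qquad\text{and}\qquad\nu_n(A)\le2\nu(A)+c\log(n)/n .
\]
Apply it to the pair $(P_M,P)$. Apply it also to $(P_S,P)$ for sampling without replacement, or to $(P_S,P_M)$ for sampling with replacement. Outside an event of probability $2s^{-2}$, all boxes then satisfy $\bar P(A)\le c(P_S(A)+\log(s)/s)$.

Let $\cT_A$ be the value of $\cT$ on the leaf $A$, and let $\Sigma=P_S(Z^{*2})$. We have $\sum_AP_S(A)\cT_A^2\le\Sigma$. An occupied leaf has $P_S(A)\ge1/s$, so $\sum_A|\cT_A|\le\sqrt{L_0s\Sigma}$. Outside the exceptional event,
\[
\bar P\big(|\cT|\ind{|\cT|>K}\big)\le c\,\Sigma/K+c\sqrt{\Sigma L_0\log^2(s)/s}.
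\]
The exceptional event contributes $O(s^{-1/2})$ to the expectation, because $\sup|\cT|\le\sqrt{s\Sigma}$ and $\E\Sigma=P(Z^{*2})$. This proves \eqref{eq:ui}.

{\bf Step 3: the forest.} Steps 1 and 2 give $\E\bar P|\cT-C_j|\to0$. Given the paths and the later trees, the $B$ trees have the same law, so
\[
\E\bar P|\hat f_j-C_j|\le\E\bar P|\cT-C_j|\to0 .
\]
Lemma~\ref{lem:prop} yields $r_j\to0$ in probability. In case (i), for $\varepsilon>0$,
\[
|Y_j-Y_j^*|\le|Y_{j+1}-Y_{j+1}^*|+2Z^*\ind{|\hat f_j-C_j|>\varepsilon}+2Z^*\ind{|h_j-C_j|\le\varepsilon}.
\]
Apply $\E\bar P$. The middle term contributes at most $2K\varepsilon^{-1}\E\bar P|\hat f_j-C_j|+4R(K)$. Letting $M\to\infty$, then $K\to\infty$ and $\varepsilon\to0$, completes the induction.

Finally, $\E|(P_M-P)Y_1|\to0$ by the argument opening Step 1, with $j=0$. Since $r_1\le2PZ^*$, \eqref{eq:basic} concludes.
\end{proof}

One might expect a forest to converge whenever its trees do, as it does in a single regression by Jensen's inequality. This fails for the LS algorithm. Averaging reduces the noise coming from the other paths, but not the weight that a path gives to its own future. The proof uses the small overlap between leaves of independent midpoint trees, which also drives the variance reduction in \citep{Biau}.

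\begin{proposition}\label{prop:ties}
Consider the test model with $z=1/8$ and $d\ge2$. Take $q=1$ and grow all trees on the full sample. Put $u=M2^{-p}$, and choose $p$ so that $u\to\infty$ and $u^3=o(\sqrt p)$.
\begin{itemize}
\item If $B=o(u/\log u)$, in particular if $B=1$, both prices converge to $U_0=1/8$.
\item If $B/u\to\infty$, then $\hat U\to1/4$ and $\tilde U\to0$ in probability.
\end{itemize}
\end{proposition}
\begin{proof}
The first claim is Theorem~\ref{thm:forest}(ii) with $L_0=2^p$. For the second, let $(x_m,\xi_m)_{m\le M}$ be the sample at date $2$. Let $A_b$ be the leaf of tree $b$ containing $x_1$, and let $n_b$ be its number of points. Then
\[
\hat f_2(x_1)=\sum_mw_m\xi_m,\qquad w_m=\frac1B\sum_b\frac{\one_{A_b}(x_m)}{n_b},
\]
and the weights are independent of the $\xi_m$. Since $\E n_b\le1+u$, Jensen's inequality shows that $1/w_1\le B^{-1}\sum_bn_b$ is $O(u)$ in probability. Moreover,
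\[
\sum_{m\ge2}w_m^2\le\frac{w_1}B+\frac1{B^2}\sum_{b\ne b'}\#\{m\ge2:x_m\in A_b\cap A_{b'}\}.
\]
Let $K_b$ be the number of cuts in the first direction leading to $A_b$. The leaves are dyadic boxes of volume $2^{-p}$, so $\vol(A_b\cap A_{b'})\le2^{-p-|K_b-K_{b'}|}$. The $K_b$ are independent and binomial with parameters $p$ and $1/d$, and their atoms are at most $c/\sqrt p$. The last term above therefore has expectation at most $cu/\sqrt p$.

It follows that $\sum_{m\ge2}w_m^2/w_1^2$ is $O(u/B+u^3/\sqrt p)$ in probability, and so tends to $0$. By Chebyshev's inequality, $\hat f_2(x_1)/w_1-\xi_1\to0$ in probability. Thus $\hat f_2(x_1)$ and $\xi_1$ have the same sign with probability tending to one. By exchangeability, $\E|\beta-P_M(\xi^+)|\to0$. Hence $\beta\to1/4>z$ in probability.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Black and Scholes}
Let $S^\delta=e^{x^\delta}$ follow the Black--Scholes model with any invertible covariance matrix. The contracts tested in this model by \citet{EHL} have payoffs
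\[
(K-S)^+,\qquad\Big(\max_\delta S^\delta-K\Big)^+,\qquad\Big(K-\prod_\delta(S^\delta)^{1/d}\Big)^+,\qquad\Big(K-\sum_\delta\omega_\delta S^\delta\Big)^+,
\]
with $K>0$ and $\omega_\delta>0$. All of them satisfy (H2), so Theorems~\ref{thm:joint} and~\ref{thm:rate} apply.

They also satisfy condition (i) of Theorem~\ref{thm:forest}. Each $h_j$ is the maximum of finitely many real analytic functions, each of which takes a non-positive value somewhere. The function $C_j$ is positive, and is real analytic as a Gaussian convolution. It is therefore not identical to any of these functions, and meets each of them on a null set.

\subsection{Other models}
Assumption (H1) places no condition on the law of the chain. After an increasing change of each coordinate, Theorem~\ref{thm:joint} applies to any Markov model in $\R^d$ with integrable payoffs. This includes the put in the Heston model, models with jumps, and state variables without a density.

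\section{Conclusion}

The LS algorithm with the trees of \citet{EHL} converges when the depth and the number of paths grow together, under integrability alone. In the Black--Scholes model with monotone payoffs, purely greedy trees also converge, and CART does so at the rate $M^{-1/(d+2)+\varepsilon}$. Forests of any size converge in the absence of ties, a condition that cannot be dropped in general.

Some questions remain open. For $q=0$ and $d_0<d$, we prove convergence but no rate. The constant in Theorem~\ref{thm:rate} depends on the dimension and on the number of dates, so the theorem does not explain the good behavior of forests observed in high dimension. Our regressions use all the paths, and the Gaussian argument does not directly cover the common restriction to paths in the money. Finally, we have not identified a limit law for the price.

\end{document}
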